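\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\pair}[1]{\left\langle #1\right\rangle}
\newcommand{\lex}{<_{\mathsf{lex}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Strict Regression and Lexicographic Linear Programming\\ Along a Single Interior Point Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strict regression minimizes the largest error, then the second largest, and so on. Under general linear constraints it is a lexicographic min-max linear program, as are max-min fair allocation and the nucleolus. Since the 1960s, such a program with $n$ rows has been solved by a sequence of up to $n$ linear programs, which today costs about $n^{3.25}$ arithmetic operations. We give a randomized algorithm that uses about $n^{2.41}$, with logarithmic dependence on the accuracy and on a condition number. For weighted Strict Isotonic Regression on a DAG, we give an exact algorithm with expected running time $O(m\log n+n\log^2 n)$, down from $O(mn)$.
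\end{abstract}

\section{Introduction}
For $r,r'\in\R^k$, write $r\lex r'$ if $r$ is lexicographically smaller than $r'$ after both are sorted in non-increasing order. A \emph{lex program} consists of a matrix $A\in\R^{n\times d}$, a vector $b\in\R^n$, and a partition of the rows into objective rows $\Ob\ne\emptyset$ and constraint rows $\Co$. With $r(x)=Ax-b$, the task is to
\begin{equation}\label{eq:lex}
\text{minimize } r_{\Ob}(x) \text{ in the order} \lex \quad\text{subject to } r_j(x)\le 0 \text{ for all } j\in\Co .
\end{equation}
We call an optimal $x$ a \emph{lex-minimizer}.

The example that motivates us is regression. Given a design matrix $X$, observations $y$ and weights $w>0$, take the objective rows $\pm w_v((Xx)_v-y_v)$, and let the constraint rows describe the permitted shapes of the fit. A lex-minimizer is then a \emph{strict regression} of $y$. Rice~\cite{Rice} introduced this notion to select a best fit among the many $\ell_\infty$-optimal ones. If $X$ is the identity and the constraints are $x_u\le x_v$ for the edges $(u,v)$ of a directed acyclic graph (DAG), we obtain Strict Isotonic Regression, which is the limit of $\ell_p$ Isotonic Regression as $p\to\infty$~\cite{StoutStrict}.

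Kyng, Rao and Sachdeva~\cite{KRS} compute Isotonic Regression for each finite $p$ with one run of an Interior Point Method (IPM). For the strict limit they instead solve up to $n$ successive $\ell_\infty$ problems. The standard method for~\eqref{eq:lex} does the same: it minimizes the largest residual, fixes the rows that cannot be improved, and starts again~\cite{Rice,Kopelowitz,MPS}. We show that most of the cost of these repetitions can be avoided, both in general and in the isotonic case.

\subsection{Our Results}
Running times count arithmetic operations and comparisons on real numbers.

\textbf{General linear constraints.} Let $\kappa$ be the circuit imbalance of $A$, defined in Section~\ref{sec:general}. For an integer matrix, $\kappa$ is at most the largest absolute value of a subdeterminant, so $\log\kappa$ is bounded by the usual size parameter of linear programming. Our main result is Theorem~\ref{thm:main}, which we state informally here.

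\begin{theorem}[Informal]\label{thm:intro}
Given a solvable lex program with $n$ rows and $\norm{b}_\infty\le1$, one can compute in time $\Ot(n^{2.407}\log(n\kappa/\epsilon))$ a vector $x$ that, with high probability, satisfies
\[\norm{Ax-Ax^*}_\infty\le\epsilon\]
for an exact lex-minimizer $x^*$.
\end{theorem}
The guarantee covers every residual, including those of lowest priority. No non-degeneracy or interior point is assumed. For integer data, rounding gives the optimal residuals exactly (Corollary~\ref{cor:exact}).

\textbf{Strict Isotonic Regression.} For order constraints, a combinatorial algorithm is exact and runs in near-linear time.

\begin{theorem}\label{thm:iso}
The Strict Isotonic Regression of real observations with positive real weights, on a DAG with $n$ vertices and $m$ edges, can be computed exactly in expected time $O(m\log n+n\log^2n)$. For $n$ points in a fixed dimension $k\ge2$, ordered coordinate-wise, the expected time is $O(n\log^k n)$.
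\end{theorem}

\subsection{Detailed Comparison to Previous Results}
\textbf{General linear constraints.} The sequential method solves up to $d$ linear programs. Each costs $n^{\omega+o(1)}\log(1/\epsilon)$, where $\omega$ is the exponent of matrix multiplication~\cite{CLS,JKZ}. For $d=\Theta(n)$, the total is $n^{\omega+1+o(1)}\log(1/\epsilon)$, even if we ignore the errors passed from one program to the next. We know of no better earlier bound. One can also merge the objectives into a single one, using widely separated weights~\cite{Kohlberg} or infinitesimals~\cite{FC}, but the length of the numbers then grows with the number of priority levels. Hartman et al.~\cite{HHAS} study approximate lex-minimizers, and also call a solver once per level.

Our exponent is $1+\nu$, where $n^\nu$ is the cost of changing one entry of a matrix or reading one entry of its inverse. The Sherman--Morrison formula gives $\nu=2$, and van den Brand, Nanongkai and Saranurak~\cite{BNS} give $\nu=1.407$. The recent bound $\omega\le9/4$~\cite{OpenAI} lowers this to $1.388$ (see Section~\ref{sec:impl}). Table~\ref{tab} compares the bounds under equal assumptions.

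Our bound does not reach the cost $n^\omega$ of a single linear program. It also does not improve as $d$ decreases, so the sequential method can be faster when $d$ is much smaller than $n$.

\begin{table}[t]
\caption{Running times for lex-minimization}\label{tab}
\begin{center}
\begin{tabular}{r|c|c}
 & \textbf{Previous best} & \textbf{This paper}\\\hline
lex program, classical matrix multiplication & $n^4$ & $n^3$\\
lex program, $\omega<2.373$ & $n^{3.373}$ & $n^{2.407}$\\
lex program, $\omega\le9/4$ & $n^{3.25}$ & $n^{2.388}$\\
Strict Isotonic Regression & $\min(mn,\ n^\omega+n^2\log n)$ & $m\log n+n\log^2n$
\end{tabular}
\end{center}
{\small The first three rows take $d=\Theta(n)$. They omit $n^{o(1)}$ factors and the logarithmic dependence on accuracy and conditioning.}
\end{table}

\textbf{Strict Isotonic Regression.} For general weights and DAGs, Stout~\cite{StoutStrict} gave an $O(\min(mn,n^\omega)+n^2\log n)$ algorithm. The algorithm of~\cite{KRS} takes expected time $O(mn)$. Special cases are treated in~\cite{StoutStrict,StoutMulti}. The almost-linear time algorithm of Chen et al.~\cite{CKLPPS} approximates the objective value for finite $p$, and does not give the exact strict solution.

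\subsection{Overview of the Techniques and Contribution}
\textbf{General linear constraints.} We put a common upper bound on the objective rows and lower it gradually, while following an approximate analytic center of the shrinking polytope. When a row has tiny slack at the center, it is nearly constant on the whole polytope. We then stop lowering its bound and carry on with the other rows. The polytope never grows, so one logarithmic potential pays for all priority levels together, and the number of steps is nearly linear in $n$.

At $n^2$ operations per step, this would still take cubic time. We never write down the current point, and define it instead as the solution of a weighted least squares problem. The main technical statement is Lemma~\ref{lem:stable}: over $k$ consecutive steps, the \emph{squared} relative changes of the slacks that we have not already updated sum to $O(k)$. The triangle inequality would only give $O(k^2)$. As a result, the least squares problem changes in polylogarithmically many entries per step on average, and a small sketch finds these entries.

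Several ingredients come from earlier work. Moving a common bound and freezing rows is the progressive filling rule of max-min fairness~\cite{BG}. IPMs with many small steps, and potentials that survive monotone updates, were developed for flows~\cite{CKLPPS,BLS,Decr}. The closest precedent we know for freezing is the contraction of edges inside a running IPM in~\cite{Incr}. Lazy updates~\cite{CLS}, their dyadic schedule~\cite{LV}, the detection of large changes by sketching~\cite{BLSS}, and the embedding of an IPM in one dynamic inverse~\cite{Unify} are standard in fast linear programming. Our error analysis is a circuit proximity argument of the kind surveyed in~\cite{ENV}.

\textbf{Strict Isotonic Regression.} We split the vertices recursively at a threshold, as is done for finite $p$ in~\cite{HQ,StoutPart}. There, each split is a minimum cut computation. We show that for the strict problem one greedy scan suffices. The thresholds are chosen as in randomized slope selection~\cite{Matousek}.

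\subsection{Further Applications}
Theorem~\ref{thm:intro} applies to strict regression under convexity, Lipschitz, or any other linear constraints. After a change of sign, it computes max-min fair allocations for linear utilities over an explicitly given polyhedron. With the excesses of coalitions as objective rows, it computes the nucleolus~\cite{MPS} with respect to a given list of coalitions.

It also solves linear programs with ranked objectives $c_1,\dots,c_k$. If $|\pair{c_i,x}|\le M$ on the feasible set, then the residuals $\pair{c_i,x}-3iM$ are always sorted by $i$. A lex-minimizer therefore minimizes $c_1$, then $c_2$, and so on.

\smallskip\textbf{Organization.} Section~\ref{sec:general} presents the general algorithm and derives the main theorem from its components. Section~\ref{sec:iso} proves Theorem~\ref{thm:iso}. Appendix~\ref{app:ipm} analyzes the IPM, and Appendix~\ref{app:lex} proves the statements about lex programs.

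\section{Algorithms for General Linear Constraints}\label{sec:general}
We assume that $A$ has rank $d$, since dependent columns can be deleted. A nonzero vector $g$ in a subspace $W\subseteq\R^n$ is \emph{elementary} if its support is inclusion-minimal among nonzero vectors of $W$. The \emph{circuit imbalance} $\kappa(W)$ is the largest ratio $|g_i/g_j|$ over elementary $g$ and $i,j\in\supp g$. We set $\kappa=\kappa(\range A)$.

\begin{fact}[{\cite[Lemma 2.1, Propositions 3.2 and 3.14]{ENV}}]\label{fact:circ}
Every $v\in W$ is a sum of at most $n$ elementary vectors $g$ that conform to $v$, meaning $g_jv_j>0$ for all $j\in\supp g$. Also $\kappa(W)=\kappa(W^\perp)$. If $A$ is an integer matrix, then $\kappa$ is at most the largest absolute value of a subdeterminant of $A$.
\end{fact}

Fix $\nu\ge1$ for which the following deterministic data structure exists. It preprocesses a nonsingular $D\times D$ matrix in time $O(D^{1+\nu})$. In time $O(D^\nu)$, it then returns any entry of the inverse, or changes one entry of the matrix, provided the matrix stays nonsingular. By~\cite[Theorem 4.2]{BNS}, we may take $\nu=1.407$.

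\begin{theorem}\label{thm:main}
Consider a lex program that has a lex-minimizer and satisfies $\norm b_\infty\le1$. Given $K\ge\kappa$ and $\epsilon\in(0,1)$, put $L=\log(2nK/\epsilon)$. The algorithm \textsc{StrictIPM} runs in time $\Ot(n^{1+\nu}L)$. With probability at least $1-1/n$, it returns $\hat x$ such that $\norm{A\hat x-Ax^*}_\infty\le\epsilon$ for some lex-minimizer $x^*$.
\end{theorem}
Here $\Ot$ hides factors polynomial in $\log(nL)$. In particular, $\hat x$ violates no constraint by more than $\epsilon$.

\begin{corollary}\label{cor:exact}
Suppose $A$ and $b$ are integral, a lex-minimizer exists, and we are given a bound $\Delta$ on the absolute values of the subdeterminants of $A$. Let $L=n+\log(\Delta(1+\norm b_\infty))$. With probability at least $1-1/n$, the vector $r_\Ob(x^*)$ of a lex-minimizer can be computed exactly in time $\Ot(n^{1+\nu}L)$.
\end{corollary}

\textsc{StrictIPM} is built on a procedure \textsc{Step} that follows the center of a shrinking polytope $P(\beta)=\{x:Bx\le\beta\}$. We write $B_j$ for row $j$ of $B$. The next theorem is proved in Section~\ref{sec:path}.

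\begin{theorem}\label{thm:path}
Let $B\in\R^{N\times d}$ have rank $d$, and let $\beta^0>0$ satisfy $\sum_jB_j/\beta^0_j=0$. There are a number $h=\Theta(\log^{-10}N)$ and a deterministic procedure \textsc{Step} that maintains a point $x$ and scales $\sigma\in\R^N_{>0}$, starting from $x=0$ and $\beta=\sigma=\beta^0$. A call $\textsc{Step}(p)$ accepts any $p\ge0$ with $\sum_jp_j/\sigma_j\le h$, and replaces $\beta$ by $\beta-p$. The step is \emph{full} if $\sum_jp_j/\sigma_j=h$. With $s=\beta-Bx$, the following hold.
\begin{enumerate}
\item[(a)] After each step, $s\ge\sigma^{\mathrm{old}}/2$, where $\sigma^{\mathrm{old}}$ is the value of $\sigma$ before the step.
\item[(b)] Initially and after each step, there is a vector $z$ with $B^\top z=0$, $\pair{z,s}\le N$, and $z_j\ge1/(2\sigma_j)$ for all $j$. Consequently, every $x'\in P(\beta)$ has $\beta_j-B_jx'\le2N\sigma_j$ for all $j$.
\item[(c)] If all but at most one of the first $T$ steps are full, then the scales after these steps satisfy
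\[T\le2+\frac4h\Big(N+\sum_j\log\frac{\beta_j^0}{\sigma_j}\Big).\]
\end{enumerate}
\end{theorem}

We apply this with
\[N=2n,\qquad B=\begin{bmatrix}A\\-A\end{bmatrix},\qquad R=4nK,\qquad \beta^0_j=\beta^0_{n+j}=b_j+R,\qquad \tau=\frac{\epsilon}{4n^2K}.\]
The condition on $\beta^0$ holds by symmetry. We call the last $n$ rows \emph{mirror rows}. Their bounds never change. The algorithm keeps a set $S\subseteq[n]$ and a level $\gamma$, and each row $j\in S$ has the bound $\beta_j=b_j+\gamma$, which means $r_j\le\gamma$.

\begin{mdframed}
\textbf{Algorithm 1:} \textsc{StrictIPM}
\begin{enumerate}
\item \emph{Phase 1} (skipped if $\Co=\emptyset$). Set $S\gets\Co$ and $\gamma\gets R$. While $\gamma>\tau$:\\
\hspace*{1em} let $a=\min\{h/\sum_{j\in S}\sigma_j^{-1},\ \gamma-\tau\}$, call $\textsc{Step}(a\one_S)$, and set $\gamma\gets\gamma-a$.
\item \emph{Phase 2.} Set $S\gets\Ob$ and $\gamma\gets R$. While $S\neq\emptyset$:\\
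\hspace*{1em} let $a=h/\sum_{j\in S}\sigma_j^{-1}$, call $\textsc{Step}(a\one_S)$, and set $\gamma\gets\gamma-a$;\\
\hspace*{1em} \emph{freeze} every $j\in S$ with $\sigma_j\le\tau$, that is, remove it from $S$.
\item Return the current point $\hat x$.
\end{enumerate}
\end{mdframed}

The next two lemmas are proved in Appendix~\ref{app:lex}. The first says that later steps cannot squeeze a frozen row much further. The second says that the errors caused by freezing do not compound from one priority level to the next.

\begin{lemma}\label{lem:scales}
After every step of \textsc{StrictIPM}, $\sigma_j\ge\tau/(4NK)$ for all $j\in[N]$.
\end{lemma}

\begin{lemma}\label{lem:accuracy}
If \textsc{StrictIPM} returns $\hat x$, then some lex-minimizer $x^*$ has $\norm{A\hat x-Ax^*}_\infty\le\epsilon$.
\end{lemma}

Finally, a step can be carried out much faster than a dense matrix-vector product. This is proved in Section~\ref{sec:impl}.

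\begin{theorem}\label{thm:impl}
Consider at most $T\ge N$ calls of the form $\textsc{Step}(a\one_S)$. Suppose $a$ and $S$ are chosen deterministically from the scales seen so far, and $S$ undergoes $O(N)$ insertions and deletions in total. There is an algorithm that computes all the scales and the final point, correctly with probability at least $1-1/N$, in time $TN^\nu\log^{O(1)}T$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the last step of Phase 1 can fail to be full. We have $\beta_j^0\le R+1$, so Lemma~\ref{lem:scales} gives $\log(\beta^0_j/\sigma_j)=O(L)$ at all times. By Theorem~\ref{thm:path}(c), the algorithm stops within $T=O(NL/h)=\Ot(nL)$ steps. By Lemma~\ref{lem:accuracy}, its output has the required accuracy.

Each row enters and leaves $S$ once, and the work outside \textsc{Step} is $O(n)$ per step. Theorem~\ref{thm:impl} now gives the running time and the success probability. A run that exceeds this time bound has failed, and we stop it.
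\end{proof}

\section{Algorithms for Strict Isotonic Regression}\label{sec:iso}
We use the following observation here and in Appendix~\ref{app:lex}.

\begin{lemma}\label{lem:improve}
Let $r,g\in\R^k$. Suppose some $i$ has $g_i>0$, and $r_i>r_j$ for every $j$ with $g_j<0$. Then $r-\xi g\lex r$ for all small enough $\xi>0$.
\end{lemma}
\begin{proof}
Let $a$ be the largest entry of $r$ on $\supp g$. Entries above $a$ do not move, and entries below $a$ stay below $a$. No entry equal to $a$ increases, and at least one of them decreases.
\end{proof}

Write $u\preceq v$ if the DAG has a path from $u$ to $v$, or $u=v$. Let $V$ be the vertex set and $x^*$ the Strict Isotonic Regression. It is the isotonic vector whose errors $w_v|x^*_v-y_v|$ are least in the order $\lex$~\cite{StoutStrict}. For $S\subseteq V$ and $t^-<t^+$, call the triple $(S,t^-,t^+)$ \emph{valid} if
\begin{enumerate}
\item[(i)] $t^-\le x_v^*\le t^+$ for all $v\in S$, and
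\item[(ii)] for $v\in S$ and $u\notin S$, the relation $v\preceq u$ implies $x_u^*\ge t^+$, and $u\preceq v$ implies $x_u^*\le t^-$.
\end{enumerate}
The triple $(V,\min y-1,\max y+1)$ is valid, since clipping an isotonic vector to $[\min y,\max y]$ keeps it isotonic and reduces the error of every entry that it changes.

\begin{mdframed}
\textbf{Algorithm 2:} $\textsc{Split}(S,t)$

Scan $S$ in non-increasing order of $w_v|y_v-t|$. On reaching an unmarked vertex $v$:
\begin{enumerate}
\item if $y_v\ge t$, mark every unmarked $u\in S$ with $u\succeq v$ as \emph{high};
\item otherwise, mark every unmarked $u\in S$ with $u\preceq v$ as \emph{low}.
\end{enumerate}
Return the set $S^-$ of low vertices and the set $S^+$ of high vertices.
\end{mdframed}

\begin{lemma}\label{lem:split}
If $(S,t^-,t^+)$ is valid and $t^-<t<t^+$, then $(S^-,t^-,t)$ and $(S^+,t,t^+)$ are valid.
\end{lemma}
\begin{proof}
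Throughout the scan, the high set is upward closed in $S$ and the low set is downward closed. Indeed, as long as this holds, an unmarked vertex has no low vertex above it and no high vertex below it.

We show by induction that $x^*\ge t$ on high vertices and $x^*\le t$ on low ones. Suppose the scan reaches an unmarked $v$ with $y_v\ge t$. The other case is symmetric. Since $x^*$ is isotonic, it suffices to show $x_v^*\ge t$. Assume $x_v^*<t$, and let
\[Z=\{u\in V: u\succeq v,\ x_u^*=x_v^*\}.\]
By (ii), $Z\subseteq S$. No vertex of $Z$ is high, by induction, and none is low, because $v$ is unmarked. So no vertex of $Z$ was scanned before $v$, and $w_u|y_u-t|\le w_v|y_v-t|$ for all $u\in Z$.

Raising $x^*$ slightly on $Z$ keeps it isotonic and decreases the error at $v$. It increases the error at $u\in Z$ only if $y_u\le x^*_u<t$, and in that case
\[w_u|x_u^*-y_u|<w_u|y_u-t|\le w_v|y_v-t|<w_v|x_v^*-y_v|.\]
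By Lemma~\ref{lem:improve}, this contradicts the optimality of $x^*$. Hence (i) holds for both new triples. Condition (ii) follows from these bounds, the closure properties, and (ii) for $S$.
\end{proof}

For $u,v\in S$, possibly equal, let $c_{uv}=(w_uy_u+w_vy_v)/(w_u+w_v)$. Call the pair $(u,v)$ \emph{live} if $t^-<c_{uv}<t^+$.

\begin{lemma}\label{lem:leaf}
If a valid triple has no live pair, then $x^*_v\in\{t^-,t^+\}$ for all $v\in S$.
\end{lemma}
\begin{proof}
Suppose $Z=\{v\in S:x_v^*=c\}$ is nonempty for some $c\in(t^-,t^+)$. By (ii), a small shift of $x^*$ on $Z$ in either direction keeps it isotonic. Let $e$ be the largest error in $Z$. If $e=0$, then $c=c_{vv}$ for any $v\in Z$. Otherwise, by Lemma~\ref{lem:improve}, the error $e$ is attained both at some $u\in Z$ with $y_u>c$ and at some $v\in Z$ with $y_v<c$. This gives $c=c_{uv}$. In either case there is a live pair.
\end{proof}

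\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Start from the valid triple above. If the current triple has a live pair, choose one uniformly at random, split at $t=c_{uv}$, and recurse on the nonempty parts. Otherwise, split at the midpoint of the interval, and output $t^-$ on $S^-$ and $t^+$ on $S^+$. Lemmas~\ref{lem:split} and~\ref{lem:leaf} show that the output is $x^*$.

To sample a live pair, put $f_v(t)=w_v(y_v-t)$. The pair $(u,v)$ is live exactly when $f_v(t^-)>-f_u(t^-)$ and $f_v(t^+)<-f_u(t^+)$. This is planar dominance, so a sweep with a balanced search tree counts the live partners of every $u$ in time $O(|S|\log n)$. Choose $u$ with probability proportional to its count, and then choose a uniformly random partner.

Each subproblem keeps a subgraph in which reachability between vertices of $S$ is $\preceq$. We allow this subgraph to contain auxiliary vertices that carry no observation. \textsc{Split} marks vertices, auxiliary ones included, by forward and backward searches that stop at marked vertices. After sorting, this takes linear time. The two recursive calls receive the subgraphs induced by the high and by the low vertices. Reachability is preserved, since these sets are closed under descendants and ancestors respectively. The subgraphs at one depth are disjoint, so each depth costs $O(m+n\log n)$.

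If there are $q$ live pairs, then with probability at least $1/2$ both parts have at most $3q/4$. Initially $q\le n^2$. A Chernoff bound along the subproblems containing a fixed vertex, and a union bound over vertices, show that the expected maximum depth is $O(\log n)$.

For points in dimension $k$, Stout~\cite[Proposition 2]{StoutMulti} represents the order by reachability in a DAG with auxiliary vertices, whose size and construction time are $O(n\log^{k-1}n)$. This gives the second bound.
\end{proof}

\appendix
\section{IPM Definitions and Proofs}\label{app:ipm}
\subsection{Definitions}
We use the parameters
\[\lambda=\lceil\log_2N\rceil+1,\quad \delta=(10\lambda)^{-4},\quad \eta=\lambda\delta^2,\quad \zeta=3\lambda\delta^3,\quad \theta=\frac{\delta}{4\lambda},\quad h=\frac{\theta^2}{16}.\]
They satisfy
\begin{equation}\label{eq:params}
2h+4\lambda\eta\le\delta/2,\qquad 4\eta^2\le\zeta,\qquad 128\lambda\zeta\le\theta^2 .
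\end{equation}
For the last inequality, note that $128\lambda\zeta/\theta^2=6144\lambda^4\delta<1$.

A \emph{state} consists of bounds $\beta$, scales $\sigma>0$ and weights $\mu>0$, all in $\R^N$. Its point $x$ is the unique minimizer of
\begin{equation}\label{eq:ls}
\sum_j\mu_j\Big(\frac{\beta_j-B_jx}{\sigma_j}-2\Big)^2 .
\end{equation}
At this point, define
\[s=\beta-Bx,\qquad u_j=\frac{s_j}{\sigma_j},\qquad z_j=\frac{\mu_j(2-u_j)}{\sigma_j}.\]
The minimizer is characterized by $B^\top z=0$. We also have
\begin{equation}\label{eq:prod}
s_jz_j=\mu_j\big(1-(u_j-1)^2\big).
\end{equation}
A state is \emph{good} if $|u_j-1|\le\delta$ and $1-\eta\le\mu_j\le1$ for all $j$. In a good state,
\begin{equation}\label{eq:good}
1/2\le\sigma_jz_j\le2\qquad\text{and}\qquad 1-2\eta\le s_jz_j\le1 .
\end{equation}
The initial state has $\beta=\sigma=\beta^0$ and $\mu=\one$. By the assumption on $\beta^0$, its point is $x=0$, and $u=\one$.

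Three operations change the state.
\begin{itemize}
\item A \emph{push} replaces $\beta$ by $\beta-p$, where $p\ge0$ and $\sum_jp_j/\sigma_j\le h$.
\item A \emph{restore} of row $j$ sets $\mu_j\gets1$.
\item A \emph{reset} of row $j$ sets $(\sigma_j,\mu_j)\gets(s_j,s_jz_j)$.
\end{itemize}
A reset in a good state leaves $x$, $s$ and $z$ unchanged. Indeed, at the old point the new data give $u_j=1$ and the same $z_j$, so $B^\top z=0$ still holds. Thus a reset corrects one scale without disturbing any other row. It pays for this with a second-order loss in $\mu_j$, which a later restore repairs.

The procedure keeps a queue $Q_\ell$, initially empty, for each \emph{level} $\ell=0,\dots,\lambda-1$. The end of step $0$ means the initial state.

\begin{mdframed}
\textbf{Algorithm 3:} $\textsc{Step}(p)$, in step number $t=1,2,\dots$
\begin{enumerate}
\item Push by $p$.
\item From each nonempty queue, remove one row and restore it.
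\item For each level $\ell$ with $2^\ell\mid t$, form a set $J_\ell$. If $\ell=\lambda-1$, let $J_\ell=[N]$. Otherwise, let $J_\ell$ contain the rows $j$ that have not been reset since the end of step $t-2^\ell$, and for which $u_j$ now differs by at least $\theta$ from its value at that time.
\item Reset each row in the union of these sets once. Add the rows of each $J_\ell$ to $Q_\ell$.
\end{enumerate}
\end{mdframed}

\subsection{Stability of the Center}
\begin{lemma}\label{lem:move}
Starting from a good state, a push changes $u$ by at most $2h$ in the $\ell_2$-norm, and a restore changes it by at most $4\eta$.
\end{lemma}
\begin{proof}
Let $W=\range(\diag(\sigma)^{-1}B)$ and $M=\diag(\mu)$, and let $v$ be the change in $u$. The optimality condition says that $M(2\cdot\one-u)\perp W$.

For a push, put $q_j=p_j/\sigma_j$. Then $v+q\in W$ and $Mv\perp W$. Hence
\[\tfrac12\norm v_2^2\le\pair{v,Mv}=-\pair{q,Mv}\le h\norm v_2.\]
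For a restore, let $M'$ be the new weight matrix, and put $e=(M'-M)(2\cdot\one-u)$, so that $\norm e_2\le2\eta$. Then $v\in W$ and $M'v-e\perp W$. Hence $\frac12\norm v_2^2\le\pair{v,M'v}=\pair{v,e}\le2\eta\norm v_2$.
\end{proof}

Let $G(u)=(u-1)-\frac12(u-1)^2=\frac12-\frac12(u-2)^2$. This is the quadratic Taylor polynomial of $\log u$ at $1$. Define the potential
\[\Psi=\sum_j\Psi_j,\qquad\text{where}\quad \Psi_j=\log\sigma_j+\mu_jG(s_j/\sigma_j).\]
For fixed $\sigma$ and $\mu$, this expression is a concave quadratic in $s$ with gradient $z$. By~\eqref{eq:ls}, the point of the state maximizes it over all $x$. In a good state, $|G(u_j)|\le2\delta$ and $|G(u_j)-\log u_j|\le\delta^3$, so
\begin{equation}\label{eq:psi}
|\Psi_j-\log s_j|\le2\eta\delta+\delta^3\le\zeta .
\end{equation}

\begin{lemma}\label{lem:pot}
Consider an operation that leads from a good state to a good state. If it is a push, $\Psi$ decreases by an amount between $\frac12\sum_jp_j/\sigma_j$ and $2h$. If it is a restore or a reset, $\Psi$ changes by at most $\zeta$.
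\end{lemma}
\begin{proof}
Mark the new values with primes. For a push, concavity and $B^\top z=B^\top z'=0$ give
\[-\pair{z',p}=\pair{z',s'-s}\le\Psi'-\Psi\le\pair{z,s'-s}=-\pair{z,p}.\]
The claim follows from~\eqref{eq:good}.

A restore adds $(1-\mu_j)G(u_j)$ to the function being maximized. This term has absolute value at most $2\eta\delta\le\zeta$ at both the old and the new maximizer, so the maximum changes by at most $\zeta$. A reset replaces $\Psi_j$ by $\log s_j$ and changes no other term, so~\eqref{eq:psi} applies.
\end{proof}

\begin{lemma}\label{lem:stable}
Consider a sequence of operations in which all states are good. Suppose it contains $k$ pushes and $k'$ other operations, and takes $u$ to $u'$. If $U$ is the set of rows that are not reset in the sequence, then
\[\sum_{j\in U}(u'_j-u_j)^2\le8hk+16\zeta k'.\]
\end{lemma}
\begin{proof}
Let $D_j=z_j(s'_j-s_j)-(\Psi'_j-\Psi_j)$, where unprimed values belong to the first state and primed values to the last. The bounds only decrease and $z>0$, so $\pair{z,s'-s}=\pair{z,\beta'-\beta}\le0$. By Lemma~\ref{lem:pot},
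\begin{equation}\label{eq:D}
\sum_jD_j\le\Psi-\Psi'\le2hk+\zeta k'.
\end{equation}

For $j\in U$, the scale is unchanged. Expanding the quadratic gives
\[D_j=\tfrac12\mu_j(u'_j-u_j)^2-(\mu'_j-\mu_j)G(u'_j).\]
The last term is zero unless $j$ was restored, and its absolute value is always at most $\zeta$.

For $j\notin U$, put $\rho=s'_j/s_j>0$ and $\pi=s_jz_j\in[1-2\eta,1]$. By~\eqref{eq:psi},
\[D_j\ge\pi(\rho-1)-\log\rho-2\zeta\ge1-\pi+\log\pi-2\zeta\ge-(1-\pi)^2-2\zeta\ge-3\zeta .\]
The second inequality minimizes over $\rho$, the third holds for $\pi\in[1/2,1]$, and the last uses~\eqref{eq:params}.

At most $k'$ rows are reset or restored. Therefore $\sum_jD_j\ge\frac14\sum_{j\in U}(u'_j-u_j)^2-3\zeta k'$. Combining this with~\eqref{eq:D} proves the lemma.
\end{proof}

\subsection{Path Following with Few Updates}\label{sec:path}
\begin{lemma}\label{lem:inv}
The following hold in every step $t$.
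\begin{enumerate}
\item[(1)] The state is good after every operation.
\item[(2)] Each set $J_\ell$ formed in the step has at most $2^\ell$ rows.
\item[(3)] At the end of the step, $\norm{u-\one}_\infty\le\delta/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume the claims for all earlier steps. Step $t$ starts in a good state with $\norm{u-\one}_\infty\le\delta/2$. Lines 1 and 2 perform one push and at most $\lambda$ restores. Applying Lemma~\ref{lem:move} to each in turn, and using~\eqref{eq:params}, shows that all states up to line 3 are good.

\emph{Claim (2).} For $\ell=\lambda-1$, it holds because $N\le2^{\lambda-1}$. For a lower level with $2^\ell\mid t$, consider the window from the end of step $t-2^\ell$ to line 3 of step $t$. It contains $2^\ell$ pushes and at most $\lambda2^\ell$ restores. Its resets come from levels $i<\ell$. Each such level forms fewer than $2^{\ell-i}$ sets in the window, each of size at most $2^i$. So the window contains at most $\lambda2^\ell$ resets.

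Let $v$ be the change in $u$ over the window, and $U$ the set of rows not reset in it. Lemma~\ref{lem:stable} and~\eqref{eq:params} give
\begin{equation}\label{eq:window}
\sum_{j\in U}v_j^2\le2^\ell(8h+32\lambda\zeta)\le2^\ell\theta^2 .
\end{equation}
Hence $|J_\ell|\le2^\ell$.

\emph{Claim (1).} It remains to check the weights after line 4. By (2), the queue $Q_\ell$ is always emptied before the next set of level $\ell$ is formed. So, since its last restore (or since the start), a row has belonged to at most one set of each level. It has therefore been reset at most $\lambda$ times in that period. By~\eqref{eq:prod}, each reset multiplies its weight by a factor in $[1-\delta^2,1]$. Thus $1-\eta\le\mu_j\le1$.

\emph{Claim (3).} Fix a row $j$. Let $t_0\le t$ be the last step in which it was reset, with $t_0=0$ if there is none. Then $u_j=1$ at the end of step $t_0$, and $(t_0,t]$ contains no multiple of $2^{\lambda-1}$. Partition $(t_0,t]$ into dyadic intervals $(t'-2^\ell,t']$ with $2^\ell\mid t'$ and $\ell\le\lambda-2$, using at most two of each length. Row $j$ was not reset in any of them. In particular, it was not placed in $J_\ell$ at step $t'$, so $u_j$ changed by less than $\theta$ over each interval. Hence $|u_j-1|\le2\lambda\theta=\delta/2$.
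\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
(a) At line 3 the state is good and still has the old scales. Line 4 does not change $s$.

(b) The vector $z$ has the stated properties by~\eqref{eq:good}. For $x'\in P(\beta)$,
\[z_j(\beta_j-B_jx')\le\pair{z,\beta-Bx'}=\pair{z,s}\le N.\]

(c) The first $T$ steps contain at most $\lambda T$ restores and, by Lemma~\ref{lem:inv}(2), at most $\lambda T$ resets. By Lemma~\ref{lem:pot} and~\eqref{eq:params}, the potential falls by at least
\[(T-1)h/2-2\lambda\zeta T\ge(T-2)h/4.\]
It starts at $\sum_j\log\beta^0_j$, and its final value is at least $\sum_j\log\sigma_j-N$.
\end{proof}

\subsection{Fast Implementation}\label{sec:impl}
We use the following guarantee of CountSketch~\cite{CCF}. For $k\ge1$ and $\varphi\in(0,1)$, there is a random matrix $\Phi$ with $N$ columns and $O(k\log(N/\varphi))$ rows such that the following holds for each fixed $v\in\R^N$. From $\Phi v$, one can compute in time $O(N\log(N/\varphi))$ a vector $\tilde v$ that satisfies $\norm{\tilde v-v}_\infty\le\norm v_2/\sqrt k$ with probability at least $1-\varphi$. The matrix has $O(\log(N/\varphi))$ nonzero entries per column, and can be sampled in time proportional to their number.

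\begin{proof}[Proof of Theorem~\ref{thm:impl}]
In this proof, $\Ot$ hides powers of $\log T$. For each level $\ell\le\lambda-2$, draw a sketch $\Phi_\ell$ with $k=1040\lambda^32^\ell$ and $\varphi=1/(2TN)$. Stack these into a matrix $\Phi$, which has $\Ot(N)$ rows.

\emph{Storing the state.} Write $\beta_j=f_j-\chi_j\Gamma$, where $\chi=\one_S$ and $\Gamma$ is the sum of the amounts $a$ pushed so far. A push changes only $\Gamma$. When $j$ enters or leaves $S$, we change $\chi_j$ and adjust $f_j$ to preserve $\beta_j$. Consider the following square system in the unknowns $x,u,z,\psi,\xi_0,\xi_1$:
\begin{align*}
\xi_0&=1, & \sigma_ju_j+B_jx-f_j\xi_0+\chi_j\xi_1&=0\quad(j\in[N]), & B^\top z&=0,\\
\xi_1-\Gamma\xi_0&=0, & \sigma_jz_j+\mu_ju_j-2\mu_j\xi_0&=0\quad(j\in[N]), & \psi-\Phi u&=0.
\end{align*}
Its solution contains the vectors $x,u,z$ of the state, and the sketch $\psi=\Phi u$. The right-hand side is a unit vector, so each unknown is one entry of the inverse of the coefficient matrix. This matrix has dimension $\Ot(N)$. A push, a restore, a reset, or a single change to $S$ alters $O(1)$ of its entries.

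The matrix is nonsingular, also between these single-entry changes. To see this, consider the homogeneous system. It forces $\xi_0=\xi_1=0$. Eliminating $u$ and $z$ then gives $B^\top EBx=0$ for a positive diagonal matrix $E$. So $x=0$, and all other unknowns vanish as well. We can therefore store the matrix in the dynamic inverse data structure, where each operation costs $\Ot(N^\nu)$.

Besides this current copy, we keep one delayed copy for each level $\ell\le\lambda-2$. It receives the same entry changes, but only at the end of steps divisible by $2^\ell$. We store $\sigma$, $\mu$, the queues and the last reset time of each row explicitly. A reset needs one query, for $u_j$.

\emph{Finding $J_\ell$.} Let $\ell\le\lambda-2$ and $2^\ell\mid t$, and let $v$ be the change in $u$ over the window from the proof of Lemma~\ref{lem:inv}. Each of the at most $\lambda2^\ell$ rows reset in the window has $|v_j|\le2\delta$. Together with~\eqref{eq:window}, this gives
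\[\norm v_2^2\le2^\ell\theta^2+4\delta^2\lambda2^\ell\le65\lambda^32^\ell\theta^2.\]
We obtain $\Phi_\ell v$ with $\Ot(2^\ell)$ queries to the current copy and the delayed copy of level $\ell$. If the sketch succeeds, it estimates every $v_j$ to within $\theta/4$. Call $j$ a candidate if $|\tilde v_j|\ge3\theta/4$. Every row of $J_\ell$ is a candidate. Every candidate has $|v_j|\ge\theta/2$, so there are at most $260\lambda^32^\ell$ candidates. Two queries per candidate give the exact values $v_j$, and hence the exact set $J_\ell$.

\emph{Success probability.} Algorithm 3 and its caller are deterministic. The vectors $v$ in a correct run are therefore fixed in advance and independent of $\Phi$. There are at most $2T$ of them. With probability at least $1-1/N$ the sketches succeed on all of them, and then the implementation reproduces the correct run step by step.

\emph{Running time.} Each level uses $\Ot(2^\ell)$ queries and $\Ot(N)$ further time once every $2^\ell$ steps. Each of the $\lambda$ copies receives $O(\lambda T)$ entry changes. Reading the final point takes $d$ queries, and preprocessing takes time $\Ot(N^{1+\nu})$. The total is $\Ot(TN^\nu)$.
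\end{proof}

The value $\nu=1.388$ used in Table~\ref{tab} is obtained as follows. Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix. For any $0\le e_1\le e_2\le1$, Theorem 4.2 of~\cite{BNS} gives the update and query exponent
\[\max\{e_1+e_2,\ \omega(1,e_1,e_2)-e_1,\ \omega(1,1,e_2)-e_2\}.\]
Take $e_1=4/7$ and $e_2=40/49$, and cut the rectangular products into square ones. If $\omega\le9/4$, all three terms are at most $68/49<1.388$.

\section{Lex-Minimization over Polyhedra}\label{app:lex}
Throughout this appendix, we identify a point $x$ with its residual vector $r(x)$. We may add any $g\in\range A$ to a residual vector. The set of lex-minimizers is closed, because sorting is continuous.

\subsection{Bounding the Scales}
\begin{lemma}\label{lem:bounded}
Some lex-minimizer $x^\circ$ has $\norm{Ax^\circ}_\infty\le nK$.
\end{lemma}
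\begin{proof}
Choose a lex-minimizer $x^\circ$ with $\norm{Ax^\circ}_1$ least, and let $r=r(x^\circ)$. Decompose $Ax^\circ$ into at most $n$ conforming elementary vectors. It suffices to show that each of them has $\norm g_\infty\le K$.

Suppose $\norm g_\infty>K$. Then $|g_j|>1\ge|b_j|$ for all $j\in\supp g$, so $r_j$ is nonzero and has the sign of $g_j$. In particular, no constraint row in $\supp g$ is tight, and both $r+\xi g$ and $r-\xi g$ are feasible for small $\xi>0$. If $g_\Ob$ has a positive entry, then $r-\xi g$ is better than $r$ by Lemma~\ref{lem:improve}. If $g_\Ob\le0$ and $g_\Ob\neq0$, then $r+\xi g$ is better. If $g_\Ob=0$, then $r-\xi g$ is a lex-minimizer with smaller $\norm{Ax}_1$. Each case is a contradiction.
\end{proof}

In a row that still has its initial bound, the slack of $x^\circ$ is at least $R-1-nK\ge N$. In a constraint row, its slack is always at least $\tau$.

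\begin{proof}[Proof of Lemma~\ref{lem:scales}]
Until Phase 2 begins, $x^\circ$ lies in $P(\beta)$. By Theorem~\ref{thm:path}(b), we then have $\sigma_j\ge\tau/(2N)$ for all $j$, and $\sigma_j\ge1/2>\tau$ for $j\in\Ob$. Together with the freezing rule, this shows that every row in $S$ has $\sigma_j>\tau$ at the start of each step of Phase 2. By Theorem~\ref{thm:path}(a), such a row has $s_j\ge\tau/2$ at the end of that step.

Now consider the end of a step of Phase 2, and let $g\ge0$ be an elementary vector of $\ker B^\top$. We claim that
\begin{equation}\label{eq:circuit}
\pair{g,\beta}\ge\frac{\tau}{2K}\norm g_\infty .
\end{equation}
Note that $\pair{g,\beta}=\pair{g,\beta-Bx'}$ for every $x'$. If $\supp g$ contains no objective row, taking $x'=x^\circ$ gives $\pair{g,\beta}\ge\tau\norm g_\infty$.

Otherwise, consider the most recent step of Phase 2 during which some $j\in\supp g$ was in $S$. The value $\pair{g,\beta}$ has not changed since the end of that step. At that time all slacks were positive, so $\pair{g,\beta}\ge g_js_j\ge g_j\tau/2$. Repeating rows with opposite sign does not change the circuit imbalance. So by Fact~\ref{fact:circ}, $\kappa(\ker B^\top)=\kappa(\range B)=\kappa\le K$. Hence $g_j\ge\norm g_\infty/K$, which proves~\eqref{eq:circuit}.

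Decompose the positive vector $z$ of Theorem~\ref{thm:path}(b) into conforming elementary vectors of $\ker B^\top$, and sum~\eqref{eq:circuit} over them. For every $j$, this gives
\[N\ge\pair{z,s}=\pair{z,\beta}\ge\frac{\tau}{2K}z_j\ge\frac{\tau}{4K\sigma_j}.\qedhere\]
\end{proof}

\subsection{Distance to a Lex-Minimizer}
\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
Let $\hat r=r(\hat x)$. The point $\hat x$ lies in the final polytope, and hence in all earlier ones. In particular, $\hat r_j\le\tau$ for $j\in\Co$. Among the lex-minimizers that satisfy the mirror rows, choose $r^*$ with $\norm{r^*-\hat r}_1$ least. There is at least one such lex-minimizer, namely $x^\circ$.

Decompose $r^*-\hat r$ into at most $n$ conforming elementary vectors of $\range A$. We show that each such vector $g$ has a nonzero entry of absolute value at most $2N\tau$. It follows that $\norm g_\infty\le2NK\tau$, and so $\norm{r^*-\hat r}_\infty\le2nNK\tau=\epsilon$.

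Suppose instead that $|g_j|>2N\tau$ for all $j\in\supp g$. For $\xi\in[0,1]$, each entry of $r^*-\xi g$ and of $\hat r+g$ lies between the corresponding entries of $\hat r$ and $r^*$. So these vectors satisfy the mirror rows. A constraint row with $g_j<0$ has $r^*_j\le\hat r_j+g_j<0$. Hence $r^*-\xi g$ is feasible for small $\xi>0$. If $g_\Ob=0$, this vector is a lex-minimizer closer to $\hat r$, which is impossible. So the set $I=\Ob\cap\supp g$ is nonempty.

Consider the first step at the end of which some row $i\in I$ is frozen. Let $\beta$, $\sigma$ and $\gamma$ be the values at that moment. Then $\sigma_i\le\tau$, and every row $j\in I$ has the bound $r_j\le\gamma$. Thus $\hat r_j\le\gamma$ for all $j\in I$.

We claim that also $r^*_j\le\gamma$ for all $j\in I$. Every $j\in I$ with $g_j<0$ has $r^*_j<\hat r_j\le\gamma$. So if some $k\in I$ had $r^*_k>\gamma$, then $g_k>0$, and Lemma~\ref{lem:improve} would show that $r^*-\xi g$ is better than $r^*$. This proves the claim.

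Therefore $\hat r+g$ lies in $P(\beta)$. Indeed, on the constraint rows, the mirror rows and $I$, it lies between two vectors that satisfy the bounds, and on the other rows it equals $\hat r$. By Theorem~\ref{thm:path}(b), both $\hat r$ and $\hat r+g$ have slack between $0$ and $2N\sigma_i\le2N\tau$ in row $i$. Hence $|g_i|\le2N\tau$, a contradiction.
\end{proof}

\subsection{Exact Solutions}
\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Let $x^*$ be any lex-minimizer. Let $\alpha^*_1>\dots>\alpha^*_k$ be the distinct entries of $r_\Ob(x^*)$, attained on the sets $\Ob_1,\dots,\Ob_k$. Then $(x^*,\alpha^*)$ solves the linear system
\[A_jx-\alpha_i=b_j\quad(i\in[k],\ j\in\Ob_i),\qquad A_jx=b_j\quad(j\in\Co\text{ with }r_j(x^*)=0).\]
Every solution of this system has $\alpha=\alpha^*$. Otherwise, we could move slightly from $(x^*,\alpha^*)$ within the solution set, in the direction that lowers the first $\alpha_i$ that changes. This would preserve feasibility and improve the objective.

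Apply Cramer's rule to a basic solution. It shows that each $\alpha_i^*$ is a fraction whose denominator is a subdeterminant of the system's matrix. By expansion along the columns of $\alpha$, this subdeterminant has absolute value at most $\Delta\prod_i|\Ob_i|\le2^n\Delta$.

Put $D=2^n\Delta$. Distinct fractions with denominators at most $D$ differ by at least $1/D^2$. Divide $b$ by $1+\norm b_\infty$, and apply Theorem~\ref{thm:main} with $K=\Delta$ and $\epsilon=1/(3D^2(1+\norm b_\infty))$. After scaling back, we know each entry of $r_\Ob(x^*)$, for some lex-minimizer $x^*$, to within $1/(3D^2)$. Continued fractions then recover the entries exactly, with $O(L)$ operations each.
\end{proof}

\end{document}
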